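\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{An unreliable network whose stationary distribution has no closed form for almost every feedback probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Lorek's two-server network. A reliable exponential server feeds an unreliable one with the same service rate, which sends each served customer back with probability $1-p$. We fix the rates and let $p<1$ vary in the stability range. For all but countably many $p$, the stationary generating functions of the queue lengths satisfy no algebraic differential equation. Moreover, those of the unreliable queue in the $Up$ and $Down$ status are differentially independent. For all but finitely many $p$, we find the best exponential accuracy of finite spectral expansions for that queue. For every $p<1$ in this range, its second spectral term is not the one conjectured by Lorek.
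\end{abstract}

\section{Introduction}

We ask how far the exact asymptotic of an unreliable network can be improved towards an exact formula. The network is Model 2 of Lorek \cite{Lor}. Customers visit a reliable server and then an unreliable one, whose queue they join even when it is broken. They then leave with probability $p$, and otherwise start again.

Several closely related systems are solvable. White and Christie \cite{WC} solved the single unreliable server. Sauer and Daduna \cite{SD} obtained product forms for networks which reroute customers away from broken servers. For Model 2, Lorek noted that no exact distribution was known to him. He used the method of Adan, Foley and McDonald \cite{AFM} to obtain the leading term $C\gamma_p^k$, where $k$ is the length of the unreliable queue. Here $1/\gamma_p$ is one root of a quadratic equation. For the single server the other root gives the second term of the spectral expansion. He conjectured that this may be a general property of quasi-birth-and-death (QBD) processes \cite[Section 3.4]{Lor}.

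We prove three limits on any refinement of his result for stable networks with $p<1$.
\begin{itemize}
\item For all but countably many $p$ there is no closed form, in the sense that the generating functions satisfy no algebraic differential equation.
\item For all but finitely many $p$, finite spectral expansions can reduce the exponential rate of the error arbitrarily close to an explicit number $\delta_p>0$, but not below it.
\item For every $p$, the conjectured second term is exponentially smaller than the true remainder.
\end{itemize}

Model 2 is a two-dimensional QBD process. For such processes, decay rates and leading terms were obtained under general assumptions by Miyazawa \cite{Miy}, Ozawa and Kobayashi \cite{OK} and Ozawa \cite{Oza}. These results do not address the existence of a closed form. That question has been studied for walks without a modulating status. Kurkova and Raschel \cite{KR} excluded linear differential equations for counting series by exhibiting infinitely many poles. Dreyfus, Hardouin, Roques and Singer \cite{DHRS} excluded nonlinear ones, for transcendental values of a parameter. Bousquet-M\'elou et al.\ \cite{BM} classified stationary reflected Brownian motions in a wedge. In these works the kernel is a curve of genus at most one, with an automorphism that leads to a difference equation. Our kernel has genus two, and there are three unknown boundary functions instead of two. We know of no earlier result of this kind for a Markov modulated walk in the quarter plane.

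We use the kernel method of Fayolle, Iasnogorodski and Malyshev \cite{FIM}, the convex curve and a continuation argument of the type found in \cite{OK}, and chains of poles as in \cite{KR}. The new step is to work on a single real oval of the kernel. There the extra unknown function is periodic, and the missing automorphism is replaced by an analytic circle map. For such maps we prove a version of H\"older's theorem on the Gamma function. Its hypothesis is modelled on criteria of Hardouin and Singer \cite{HS} for shifts and dilations. For rational substitutions see Di Vizio, Fernandes and Mishna \cite{DFM}.

Section 2 describes the network and states the results. Section 3 contains the proofs.

\section{The unreliable network and results}

\subsection{Description of the system}

A state is $(k,n,\sigma)$. Here $k$ is the number of customers at the unreliable server 1, $n$ is the number at the reliable server 2, and $\sigma\in\{Up,Down\}$ is the status of server 1. Put $q=1-p$. The transitions are those of \cite[Section 3.5.1]{Lor}:
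\[
\begin{array}{lll}
(k,n)\to(k,n+1) & \text{at rate }\lambda, &\\
(k,n)\to(k+1,n-1) & \text{at rate }\mu & \text{if } n>0,\\
(k,n)\to(k-1,n) & \text{at rate }\mu p & \text{if } k>0,\ \sigma=Up,\\
(k,n)\to(k-1,n+1) & \text{at rate }\mu q & \text{if } k>0,\ \sigma=Up.
\end{array}
\]
The status changes from $Up$ to $Down$ at rate $\alpha$, and back at rate $\beta$. The positive numbers $\lambda,\mu,\alpha,\beta$ are fixed throughout, and $\F=\mathbb{Q}(\lambda,\mu,\alpha,\beta)$. Unless stated otherwise we assume the stability condition
\begin{equation}\label{stab}
p_0:=\frac{\lambda(\alpha+\beta)}{\mu\beta}<p\le 1 .
\end{equation}
The stationary distribution is denoted by $\pi$.

Let $r=\mu p/\lambda$, and let $t<t'$ be the roots of
\[
f(u)=(\lambda u-\mu p)(\lambda u-\lambda-\beta)-\alpha\lambda u .
\]
Both $r$ and $1+\beta/\lambda$ lie in $(t,t')$, and $t-1$ has the sign of $p-p_0$. Lorek's decay rate is $\gamma_p=1/t$, and the conjectured second rate is $\gamma_p'=1/t'$. Define also
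\[
E=\mu\Big(1-\frac xy\Big),\qquad A=\lambda(1-y)+E,\qquad B=\mu\Big(1-\frac{p+qy}{x}\Big),
\]
\[
\Delta=(A+B+\alpha)(A+\beta)-\alpha\beta=(A+B)(A+\beta)+\alpha A .
\]
The set
\[
\Gamma=\{(x,y)\in(0,\infty)^2:\ \Delta=0,\ A+\beta>0\}
\]
is a closed curve, which we call the \emph{oval}. Let $x^*$ be the maximum of $x$ on $\Gamma$, and put $\delta_p=1/x^*$. We show in Section \ref{sec:oval} that
\[
\gamma_p'<\delta_p<\gamma_p .
\]

\subsection{Results on the exact distribution}

Functions are \emph{differentially independent} over a differential field if they and all their derivatives are algebraically independent over it. A single such function is called \emph{hypertranscendental}. If no field is named, it is the field of rational functions.

\begin{prop}\label{P1}
Let $p\in(p_0,1)$ be transcendental over $\F$. Then for every $n\ge0$ the two series
\[
\sum_k\pi(k,n,Up)x^k,\qquad \sum_k\pi(k,n,Down)x^k
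\]
are differentially independent, and so are their sums over $n$. The probability generating functions of each queue length, and of the total number of customers, are hypertranscendental.
\end{prop}

Only countably many $p$ are left out. An admissible example is $\lambda=\alpha=\beta=1$, $\mu=4$, $p=\log2$.

\medskip\noindent
{\bf Remark: What is excluded.}
The functions that are not hypertranscendental include the algebraic, elementary, hypergeometric and elliptic ones. Their class is closed under field operations, composition, inversion and indefinite integration. No formula built in this way gives any of the above generating functions. Nor does $\pi(k,n,\sigma)$ satisfy a linear recurrence in $k$ with polynomial coefficients. Independence says that the $Down$ series satisfies no algebraic differential equation even if the $Up$ series and its derivatives are allowed in the coefficients.

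\medskip\noindent
{\bf Remark: Comparison with the tandem.}
For $p=1$, Burke's theorem \cite{Bur} gives $\pi(k,n,\sigma)=(1-\lambda/\mu)(\lambda/\mu)^n\pi^{(1)}(k,\sigma)$, where $\pi^{(1)}$ belongs to the single unreliable server. The latter is a combination of $\gamma_1^k$ and $(\gamma_1')^k$ \cite[Section 3.4]{Lor}. So without feedback all the generating functions are rational.

\subsection{Results on spectral expansions}

A \emph{spectral sum} is a finite sum $S_k=\sum_j c_jk^{m_j}\theta_j^k$, with $c_j,\theta_j\in\C$ and integers $m_j\ge0$.

\begin{prop}\label{P2}
For all but finitely many $p\in(p_0,1)$ the following holds. For every $n$ and $\sigma$,
\[
\inf_{S}\ \limsup_{k\to\infty}\,|\pi(k,n,\sigma)-S_k|^{1/k}=\delta_p ,
\]
where the infimum is over all spectral sums.
\end{prop}

In particular, for these $p$ there is no matrix geometric formula with a finite matrix. The last result has no exceptional values.

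\begin{prop}\label{P3}
For every $p\in(p_0,1)$ and any constants $C(Up)$, $C(Down)$,
\[
\limsup_{k\to\infty}\ \max_\sigma|\pi(k,0,\sigma)-C(\sigma)\gamma_p^k|^{1/k}\ \ge\ \delta_p\ >\ \gamma_p' .
\]
\end{prop}

\noindent
{\bf Remark: Scope.}
With level $k$, the network is a QBD process with countably many phases. Proposition \ref{P3} disproves the conjecture of \cite{Lor} for this process. It makes no claim about finitely many phases. We do not know whether any of the values left out of Propositions \ref{P1} and \ref{P2} is a true exception. Each true exception must satisfy one of the coincidences in Lemma \ref{L:coin}.

\section{Proofs}

\subsection{Stability and balance equations}

For $p<1$, apply the generator to
\[
\tfrac12(qk^2+2qkn+n^2)+\frac{q\mu p}{\alpha+\beta}\,k\,\mathbf 1\{\sigma=Down\}.
\]
The result is $(\lambda-\mu p)n+q\big(\lambda-\frac{\mu p\beta}{\alpha+\beta}\big)k+O(1)$. So (\ref{stab}) gives positive recurrence by Foster's criterion.

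Let $U(x,y)=\sum\pi(k,n,Up)x^ky^n$, and define $D(x,y)$ likewise for $Down$. Put $U_0(x)=U(x,0)$, $D_0(x)=D(x,0)$ and $V(y)=U(0,y)$. For $0<|x|,|y|\le1$ the balance equations read
\begin{equation}\label{bal}
\begin{pmatrix}A+B+\alpha&-\beta\\-\alpha&A+\beta\end{pmatrix}
\binom UD=E\binom{U_0}{D_0}+\binom{BV}{0}.
\end{equation}
Set $\varphi=\beta/(A+\beta)$ and $h=-E/B$. When $\Delta=0$, the row $(1,\varphi)$ annihilates the matrix. Hence $E(U_0+\varphi D_0)+BV=0$, that is,
\begin{equation}\label{ker}
V(y)=h(x,y)\big(U_0(x)+\varphi(x,y)D_0(x)\big)\qquad\text{on }\Delta=0 .
\end{equation}

Write $F=(U,D)^{\top}=\sum_nF_n(x)y^n$.

\begin{lem}\label{L:lin}
Each of the vectors $F_n(x)$, and also $F(x,1)$, has the form $MF_0+G$ with $M\in GL_2(\C(x))$ and $G\in\C(x)^2$.
\end{lem}

\begin{proof}
For $F(x,1)$, put $y=1$ in (\ref{bal}). For $F_n$, multiply (\ref{bal}) by $-\varepsilon y$, where $\varepsilon=1/(\mu x)$. We obtain the stated form, with $M=M_n$ the coefficient of $y^n$ in
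\[
(1-\mu\varepsilon y)(I-yC_1+y^2C_2)^{-1}.
\]
Here $C_1,C_2$ are polynomial in $\varepsilon$, and
\[
C_1=\varepsilon H+O(\varepsilon^2),\qquad C_2=\varepsilon\lambda I+O(\varepsilon^2),\qquad
H=\begin{pmatrix}\lambda+2\mu+\alpha&-\beta\\-\alpha&\lambda+\mu+\beta\end{pmatrix}.
\]
Expanding the inverse as a geometric series gives
\[
M_{2j}=(-\lambda\varepsilon)^j\big(I+O(\varepsilon)\big),\qquad
M_{2j+1}=(-\lambda\varepsilon)^j\varepsilon\big((j+1)H-\mu I+O(\varepsilon)\big).
\]
The matrix $(j+1)H-\mu I$ is strictly diagonally dominant by columns. So $\det M_n\not\equiv0$.
\end{proof}

\noindent
{\bf Remark: The genus.}
This remark is not used below. Let $p<1$ and put
\[
\Theta=\mu(A+\beta)+A(A+\alpha+\beta),\qquad \Xi=(\lambda+\mu-A)\Theta-\mu^2q(A+\beta).
\]
On $\Delta=0$ we have $x=\mu(A+\beta)(p+qy)/\Theta$ and $\lambda\Theta y^2-\Xi y+\mu^2p(A+\beta)=0$. The discriminant of this quadratic is a sextic in $A$, positive at $\pm\infty$, $-\beta$ and $0$. It is negative at the three zeros of $\Xi$, which lie in $(-\infty,-\beta)$, $(-\beta,0)$ and $(0,\lambda+\mu)$. So it has six simple roots, and the curve has genus two.

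\subsection{The oval and a circle map}\label{sec:oval}

For the following definitions we allow all $p\in(0,1]$, including the unstable values. Let
\[
\chi(u)=\tfrac12\Big(u-\alpha-\beta+\sqrt{(u-\alpha+\beta)^2+4\alpha\beta}\Big),\qquad \Lambda=\chi(-B)-A .
\]
The function $\chi$ is convex, with $\chi(0)=0$, $0<\chi'<1$ and $\chi'(0)=\beta/(\alpha+\beta)$. The number $\chi(-B)$ is the larger root of $\Delta$ as a polynomial in $A$. Thus $\Gamma=\{\Lambda=0\}$. On $\{\Lambda\le0\}$ we have
\begin{equation}\label{pos}
A+\beta>0,\qquad A+B+\alpha>0,
\end{equation}
and on $\{\Lambda<0\}$ also $\Delta>0$.

In the coordinates $(\log x,\log y)$, the function $-B$ is convex and $-A$ has a positive definite Hessian. Hence so has $\Lambda$. By (\ref{pos}) the set $\{\Lambda\le0\}$ is compact in these coordinates. Furthermore,
\begin{equation}\label{grad}
x\Lambda_x=\frac{\mu x}{y}-\mu\chi'(-B)\frac{p+qy}{x},\qquad
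y\Lambda_y=\lambda y-\frac{\mu x}{y}+\mu\chi'(-B)\frac{qy}{x}.
\end{equation}
We have $\Lambda(1,1)=0<\Lambda_x(1,1)$. So in logarithmic coordinates $\Gamma$ is an analytic closed convex curve with positive curvature.

Let $(x(s),y(s))$ be the point of $\Gamma$ at which the outer normal, in these coordinates, is $-(\cos2\pi s,\sin2\pi s)$. The values $s=0,\frac14,\frac12,\frac34$ give the leftmost, lowest, rightmost and highest points. Let $[x_*,x^*]$ and $[y_*,y^*]$ be the ranges of the coordinates. Write $Y_-(x)\le Y_+(x)$ and $X_-(y)\le X_+(y)$ for the branches of $\Gamma$. Between parameter values, $\equiv$ means congruence modulo $1$.

Let $\xi$ and $\eta$ be the decreasing involutions of $\R$ with
\[
x\circ\xi=x,\quad\xi(0)=0,\qquad y\circ\eta=y,\quad\eta(\tfrac14)=\tfrac14 .
\]
They are analytic, because the critical points of $x(s)$ and $y(s)$ are nondegenerate. Put $T=\eta\circ\xi$. Then $T'>0$, $T(s+1)=T(s)+1$ and $\xi T=T^{-1}\xi$. If $Ts\equiv s$, then $\xi s\equiv\eta s\equiv s$, so $s$ is critical for both coordinates, which is impossible. Since $T(0)\in(\frac14,\frac34)$, it follows that
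\begin{equation}\label{disp}
s<Ts<s+1 .
\end{equation}

Direct substitution gives
\begin{equation}\label{lines}
\Delta(u,u)=\frac{(u-1)f(u)}{u},\qquad A(p+qy,y)=\frac{(y-1)(\mu p-\lambda y)}{y}.
\end{equation}
So the points of $\Gamma$ with $E=0$ are $(1,1)$ and $(t,t)$. Those with $B=0$ are $(1,1)$ and $(p+qr,r)$. Let $s_1\in(\frac14,\frac34)$ be the parameter of $(1,1)$. Let $s_t,s_r\in(s_1-1,s_1+1)$ be the parameters of $(t,t)$ and $(p+qr,r)$, chosen so that $s_t-s_1$ and $s_r-s_1$ have the signs of $t-1$ and $r-1$. Since $y'(s_1)>0$, these choices are continuous in $p$. Hence $s_t,s_r$, like the parametrization and the maps $\xi,\eta$, depend analytically on $p\in(0,1]$.

Now assume (\ref{stab}) again. By (\ref{grad}), $\Lambda_x>0>\Lambda_y$ at $(u,u)$ for $1\le u<r$. Therefore
\begin{equation}\label{order}
\tfrac14<s_1<s_t<\tfrac12,\qquad s_t<s_r<s_t+1 .
\end{equation}
The inequality $s_t<s_r$ holds because $y(s)\le t<r$ on $[s_1,s_t]$. In particular $t<x^*$, $Y_-(1)=1$ and $X_-(1)<1$. On the arc $\frac14\le s\le\frac12$, the functions $Y_-$ and $X_+$ are increasing and mutually inverse.

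\begin{lem}\label{L:geo}
Assume (\ref{stab}).
\begin{itemize}
\item[(a)] On $\Gamma$, the function $h$ has a simple zero at $s_t$, a simple pole at $s_r$, and no other zeros or poles.
\item[(b)] We have $x^*<t'$. If $p=1$, then $x^*<r$.
\item[(c)] For $x\in[x_*,x^*]$, the quartic $y^2\Delta$ has the roots $Y_\pm(x)$, one larger root, and a simple root $z(x)\in(0,Y_-(x))$. Moreover $z(x)<x$ and $\psi(x):=\varphi(x,z(x))<0$. For $y\in(y_*,y^*)$, the cubic $x\Delta$ has the roots $X_\pm(y)$ and one larger root.
\item[(d)] If $p=1$, then $Ts_t=s_r$. If $p<1$, then $Ts_t\not\equiv s_r$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The line $x=y$ meets $\Gamma$ in two distinct points, hence transversally. So the zeros of $E$ are simple. By (\ref{lines}) and $r\ne1$, the differentials $dA$ and $dB$ are independent at both zeros of $B$. Since $A=\chi(-B)$ along $\Gamma$, these zeros are simple too. At $(1,1)$ the zeros of $E$ and $B$ cancel.

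(b) Let $(x,y)\in\Gamma$ with $x\ge r$. By the inequality of arithmetic and geometric means,
\[
A+B=\lambda+2\mu-\frac{\mu p}{x}-\Big(\lambda+\frac{\mu q}{x}\Big)y-\frac{\mu x}{y}
\le\lambda+2\mu-\frac{\mu p}{x}-2\sqrt{\lambda\mu x+\mu^2q}.
\]
The right side vanishes at $x=r$, and for $x\ge r$ its derivative is at most $(\lambda-\mu p)/x<0$. So $A+B\le0$. If $B>0$, then $A=\chi(-B)<0$ and $A+B=-\alpha A/(A+\beta)>0$. Thus $B\le0$, that is, $x\le p+qy$. For $p=1$ this is impossible, so $x^*<r<t'$.

For $p<1$ it gives $y>x$. If $x^*\ge t'$, there is therefore a point $(t',y)\in\Gamma$ with $y>t'$. At $(t',t')$ we have $\Delta=0$ and $A+\beta<0$, so $A+B+\alpha<0$. Also $\partial_y(A+B)\le-\lambda+\mu p/x<0$ for $y\ge x>r$. Hence $A+B+\alpha<0$ at $(t',y)$, contrary to (\ref{pos}).

(c) As a function of $y>0$, the quantity $A+\beta$ is concave and has one zero on each side of $[Y_-,Y_+]$. There $\Delta=-\alpha\beta$, while $\Delta\to+\infty$ as $y\to0$ or $y\to\infty$. This gives two roots with $A+\beta<0$. Together with $Y_\pm$, which form a double root when they coincide, these are all four roots.

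We have $z(1)<1$. By (\ref{lines}), $z(x)=x$ would force $x=t'$, which (b) excludes. So $z(x)<x$. For the cubic, use the zero of $A+\beta$ to the right of $X_+(y)$ in the same way.

(d) Using $f(t)=0$ we compute
\[
\Delta(t,r)=\frac{q\,(t-p-qr)(\mu p-\lambda t)^2}{p^2t}.
\]
If $p=1$, then $(t,r)\in\Gamma$, since there $A+\beta=\lambda+\beta-\lambda t>0$. So $\xi$ takes $(t,t)$ to $(t,r)$, and $\eta$ takes this point to $(1,r)$. By (\ref{disp}) and (\ref{order}), $Ts_t=s_r$.

Let $p<1$ and suppose $Ts_t\equiv s_r$. Then $\xi s_t\equiv\eta s_r$ is the point $(t,r)$. The displayed formula gives $t=p+qr$, so $\eta s_r\equiv s_r$ and $\Lambda_x(t,r)=0$. By (\ref{grad}) this means $\lambda t=\mu p\beta/(\alpha+\beta)$. But $f(t)=0$ and $t>1$ give $\alpha\lambda t<\beta(\mu p-\lambda t)$, a contradiction.
\end{proof}

\subsection{Continuation of the generating functions}

\subsubsection{Continuation to discs}

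\begin{lem}\label{L:disc}
The functions $U_0,D_0$ are meromorphic in $|x|<x^*$, and $V$ is meromorphic in $|y|<y^*$. Equation (\ref{ker}) holds as an identity of meromorphic functions at $(x,Y_-(x))$ and $(x,z(x))$ for $x\in(x_*,x^*)$, and at $(X_-(y),y)$ for $y\in(y_*,y^*)$.
\end{lem}

\begin{proof}
Suppose $\Lambda(|x|,|y|)<0$. The real parts of $A+\beta$ and $A+B+\alpha$ at $(x,y)$ are at least their positive values at $(|x|,|y|)$. So $\Delta(x,y)\ne0$. The argument principle and Lemma \ref{L:geo}(c) now give two facts.
\begin{itemize}
\item For $x_*<|x|<x^*$, exactly two roots $y_1,y_2$ of $y^2\Delta$ have modulus at most $Y_-(|x|)$. The others have modulus at least $Y_+(|x|)$.
\item For $y_*<|y|<y^*$, exactly one root $X(y)$ of $x\Delta$ has modulus at most $X_-(|y|)$. The others have modulus at least $X_+(|y|)$.
\end{itemize}
None of these roots is locally constant, since $\Delta$ vanishes identically on no horizontal or vertical line.

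For $|x|$ slightly below $1$, equation (\ref{ker}) holds at $(x,y_1)$ and $(x,y_2)$. Solve these two equations for $U_0,D_0$. The determinant $\varphi(x,y_1)-\varphi(x,y_2)$ is not identically zero, since for real $x$ the two values of $\varphi$ have opposite signs. The solution is symmetric in $y_1,y_2$. It therefore continues $U_0,D_0$ meromorphically as long as $V$ is meromorphic in a disc of radius greater than $Y_-(|x|)$. Likewise, (\ref{ker}) at $(X(y),y)$ holds for $|y|$ slightly below $1$. It continues $V$ as long as $U_0,D_0$ are meromorphic in a disc of radius greater than $X_-(|y|)$.

Let $R\in[1,x^*]$ and $S\in[1,y^*]$ be the largest radii, within these ranges, of discs of meromorphy for $(U_0,D_0)$ and for $V$. If $R<x^*$, the first continuation shows that $S\le Y_-(R)<y^*$. Then $X_-(u)<X_+(u)\le R$ for $1\le u\le S$, so the second continuation extends $V$ beyond $S$. This contradiction gives $R=x^*$, and then $S=y^*$. The identities extend along the real intervals by analyticity.
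\end{proof}

Define
\begin{equation}\label{N}
N(x)=-\frac{B(x,z(x))}{E(x,z(x))}\,V(z(x)).
\end{equation}
Then $N=U_0+\psi D_0$ on $(x_*,x^*)$. Since $z$ is a simple root and $z(x)<y^*$, the function $N$ is meromorphic on the \emph{closed} interval $[x_*,x^*]$, even if $U_0$ and $D_0$ branch at $x^*$. Since $z(x)\ne x$, it can have a pole at $x$ only if $V$ has one at $z(x)$.

\subsubsection{The real poles}

Call $x\in(0,x^*)$ an \emph{$x$-pole} if it is a pole of $U_0$ or $D_0$. Call $y\in(0,y^*)$ a \emph{$y$-pole} if it is a pole of $V$. All of them exceed $1$, since the series converge at $1$. Lemmas \ref{L:geo} and \ref{L:disc} give two rules.
\begin{itemize}
\item[(i)] If $y$ is a $y$-pole, then $y=r$ or $X_-(y)$ is an $x$-pole.
\item[(ii)] If $x$ is an $x$-pole, then $x=t$ or one of $Y_-(x)$, $z(x)$ is a $y$-pole.
\end{itemize}
A \emph{descent} from $x_0\le x^*$ is a finite sequence $x_0,y_0,x_1,y_1,\dots$ of numbers greater than $1$ such that
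\[
y_0=z(x_0),\qquad x_i=X_-(y_{i-1}),\quad y_i\in\{Y_-(x_i),z(x_i)\}\quad(i\ge1),
\]
and whose last term is either some $y_j=r$, or some $x_j=t$ with $j\ge1$.

\begin{lem}\label{L:poles}
\begin{itemize}
\item[(a)] There is no $x$-pole below $t$. At $t$ the function $N$ is finite and $D_0$ has a simple pole.
\item[(b)] The lengths of descents are bounded uniformly in $p\in(p_0,1]$. If $N$ has a pole at $x_0$, there is a descent from $x_0$.
\end{itemize}
\end{lem}

\begin{proof}
(a) For $1<u<t$ the point $(u,u)$ lies inside $\Gamma$, so $z(u)<Y_-(u)<u$ and $X_-(u)<u$. By (\ref{order}), also $X_-(t)<t$. Applying (i) and (ii) to a smallest pole shows that there is no pole of either kind below $t$. By (i), $t$ is not a $y$-pole. Hence $N(t)$ is finite.

The radius of convergence of a series with nonnegative coefficients is a singular point (Pringsheim's theorem). So the series $V$ converges at $t$, and $V(t)>0$. Now use $(\varphi-\psi)D_0=V/h-N$ near $(t,t)$, together with Lemma \ref{L:geo}(a).

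(b) In any sequence of numbers greater than $1$ that obeys the recursion, $1<y_i\le Y_-(x_i)\le Y_-(x^*)$. Therefore
\[
x_i-x_{i+1}\ge X_+(y_i)-X_-(y_i).
\]
Since $[1,Y_-(x^*)]\subset(y_*,y^*)$, the right side has a positive lower bound, uniform over the compact range $p\in[p_0,1]$. This bounds the length. If $N$ has a pole at $x_0$, then $z(x_0)$ is a $y$-pole. Apply (i) and (ii) alternately until the sequence stops.
\end{proof}

\subsubsection{The difference equation}

Let $K$ be the field of $1$-periodic meromorphic functions on $\R$. We regard functions on $\Gamma$ as functions of $s$. Since $\varphi>0>\psi$ on $\Gamma$, the functions
\[
c=h\,(\varphi-\psi),\qquad m=\frac{N}{\varphi-\psi}
\]
belong to $K$, and $c$ has the same zeros and poles as $h$. Put
\[
w(s)=D_0(x(s))\ \text{ on }(-\tfrac12,\tfrac12),\qquad v(s)=V(y(s))\ \text{ on }(-\tfrac14,\tfrac34).
\]
Then $w\circ\xi=w$ and $v\circ\eta=v$. The left and lower arcs of $\Gamma$ together cover $(-\frac14,\frac12)$. There Lemma \ref{L:disc} gives
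\begin{equation}\label{vw}
v=c\,(w+m).
\end{equation}
Use (\ref{vw}) to extend $w$ to $(-\frac12,\frac34)$. If $s$ and $Ts$ both lie in this interval, then $\xi s\in(-\frac14,\frac12)$. The identity $v(Ts)=v(\xi s)$ then becomes
\begin{equation}\label{diff}
w\circ T+m\circ T=a\,(w+m\circ\xi),\qquad a=\frac{c\circ\xi}{c\circ T}.
\end{equation}
By (\ref{disp}), consecutive images of this interval under the powers of $T$ overlap, and they cover $\R$. So (\ref{diff}) extends $w$ meromorphically to $\R$. Extend $v$ by (\ref{vw}). All the identities persist.

By Lemma \ref{L:geo}(a), the divisor of $a$ modulo $1$ is
\begin{equation}\label{div}
[\xi s_t]+[T^{-1}s_r]-[\xi s_r]-[T^{-1}s_t].
\end{equation}
This gives a propagation rule.
\begin{itemize}
\item[(P)] If $w$ has a pole at $s$, then it has a pole at $Ts$, unless $s\equiv\xi s_t$, or $Ts\equiv s_r$, or $N$ has a pole at $x(s)$ or at $x(Ts)$.
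\end{itemize}

\subsection{The exceptional values of $p$}

\begin{lem}\label{L:coin}
Fix integers $j,l$. Each of the following holds for only finitely many $p\in(p_0,1)$, all of them algebraic over $\F$:
\begin{itemize}
\item[(C1)] $j\ne0$, and $T^js_t\equiv s_t$ or $T^js_r\equiv s_r$;
\item[(C2)] $T^js_t\equiv s_r$;
\item[(C3)] $j\ge0$ and $T^js_t\equiv\xi s_t$;
\item[(C4)] $T^js_t\equiv\xi s_t$ and $T^ls_r\equiv\xi s_r$;
\item[(C5)] there is a descent from $x(T^js_t)$.
\end{itemize}
\end{lem}

\begin{proof}
Each condition is a first-order statement about a bounded number of real points, with polynomial equations and inequalities over $\F$. By the Tarski--Seidenberg theorem, it defines a finite union of points and intervals with endpoints algebraic over $\F$. So it suffices to show that no condition holds on an interval.

\emph{Congruences become equalities.} Suppose one of the congruences in (C1)--(C4) holds on an interval. By analyticity, the difference of its two sides is one and the same integer for all $p\in(0,1]$. We let $p\to0$ to see that this integer is $0$.

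By (\ref{pos}), on $\Gamma$ we have $\mu x/y<\lambda+\mu+\beta$ and $\mu qy/x<\lambda+2\mu+\alpha$. So for $p\le\frac12$, each application of $\xi$ or $\eta$ changes the coordinates by a bounded factor. The coordinates at $s_t$ and $s_r$ are $O(p)$, and both parameters lie in $J=(s_1-1,s_1)$ for small $p$. The set $\{s\in J:x(s)<1\}$ is a $\xi$-invariant interval around $0$. The set $\{s\in J:y(s)<1\}$ is an $\eta$-invariant interval around $\frac14$. Hence for small $p$ both sides of the congruence lie in $J$, and they are equal. They are therefore equal for all $p\in(0,1]$.

\emph{Conditions (C1)--(C4).} Equality in (C1) contradicts (\ref{disp}). Equality in (C3) contradicts $T^js_t\ge s_t>0>\xi s_t$, which holds under (\ref{stab}). Equality in (C2) at $p=1$ forces $j=1$, by Lemma \ref{L:geo}(d). The same lemma excludes $j=1$ for $p_0<p<1$.

In (C4), the first equality gives $T^{j-2}(Ts_t)=\xi(Ts_t)$. At $p=1$ we have $Ts_t=s_r$, so the second equality gives $l=j-2$. Thus for every $p$, both $Ts_t$ and $s_r$ solve $T^ls=\xi s$. This equation has only one solution, since its left side increases and its right side decreases. So $Ts_t=s_r$ for every $p$, again contradicting Lemma \ref{L:geo}(d).

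\emph{Condition (C5).} There are finitely many patterns for a descent, a pattern being its length and its choices between $Y_-$ and $z$. Suppose one pattern occurs on an open subinterval of $(p_0,1)$. Take a maximal such interval, with right endpoint $\bar p$.

The terms of the descent have limits at $\bar p$, which are at least $1$ and obey the same recursion. The last limit is $t$ or $r$, so it exceeds $1$. A term equal to $1$ is followed by a term at most $1$, since $z(1)<Y_-(1)=1$ and $X_-(1)<1$. So all the limits exceed $1$, and they form a descent at $\bar p$.

In a descent, $X_-$ and $Y_-$ are evaluated only at interior points of their domains, and $z$ is always a simple root. So if $\bar p<1$, the terms are analytic in $p$ near $\bar p$, and the final equality persists past $\bar p$. This contradicts maximality. Thus there is a descent at $p=1$.

But at $p=1$ we have $1<y_0<x_0\le x^*<r$ by Lemma \ref{L:geo}. So the descent does not stop at $y_0$. The point $(1,y_0)$ lies strictly between the points $(1,1)$ and $(1,r)$ of $\Gamma$. Hence $x_1=X_-(y_0)<1$, a contradiction.
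\end{proof}

\begin{lem}\label{L:nonper}
We have $w\notin K$ for all $p\in(p_0,1)$, except for finitely many values algebraic over $\F$.
\end{lem}

\begin{proof}
Suppose $w$ is periodic. By Lemma \ref{L:poles}(a), $s_t$ is a pole of $w$, and every pole satisfies $x(s)\ge t$. So all poles lie in $[s_t,\xi s_t+1]+\Z$. By (\ref{order}),
\[
T(\xi s_t+1)=\eta s_t+1<s_t+1 .
\]
Hence the first of the points $s_t,Ts_t,T^2s_t,\dots$ that exceeds $\xi s_t+1$ is not a pole. Its index is at most some $j_0$ independent of $p$, since $Ts-s$ has a positive minimum over $s\in\R$ and $p\in[p_0,1]$. By (P), one of (C2), (C3), (C5) holds with $0\le j\le j_0$. Lemma \ref{L:coin} finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{P1}}

\subsubsection{A criterion for circle maps}

The next lemma uses only that $T$ is real-analytic, $T'>0$ and $T(s+1)=T(s)+1$. The map need not be conjugate to a rotation.

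\begin{lem}\label{L:holder}
Let $w\notin K$ be meromorphic on $\R$, and let $w\circ T=aw+b$ with $a,b\in K$, $a\ne0$. Suppose that for some $s_0$ the points $T^js_0$, $j\in\Z$, are distinct modulo $1$, and that
\[
\kappa:=\sum_{j\in\Z}\ord_{T^js_0}a\ne0 .
\]
Then $w$ is hypertranscendental over $K$.
\end{lem}

\begin{proof}
Suppose not. The function $W(s)=w(s+1)-w(s)$ is nonzero and satisfies $W\circ T=aW$. Then $g=W'/W$ satisfies an algebraic differential equation over $K$, and
\[
g\circ T=(g+a'/a)/T' .
\]
Differentiating gives $g^{(j)}\circ T=L_j(s;g,\dots,g^{(j)})$, where
\[
L_j(s;Z)=\sum_{i\le j}\ell_{ji}(s)\big(Z_i+(a'/a)^{(i)}(s)\big).
\]
The $\ell_{ji}$ are periodic and analytic, and $\ell_{jj}=(T')^{-j-1}$.

Let $\nu\ge0$ be minimal such that $g,\dots,g^{(\nu)}$ are algebraically dependent over $K$. Their relations form a prime ideal of height one in $K[Z_0,\dots,Z_\nu]$. It is therefore generated by one nonconstant polynomial $P(s;Z)$. The polynomial $P(Ts;L(s;Z))$ lies in this ideal and has the same total degree as $P$. So
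\begin{equation}\label{semi}
P(Ts;L(s;Z))=\rho(s)P(s;Z)\qquad\text{for some }\rho\in K\setminus\{0\}.
\end{equation}

For $s\in\R$, let $I_s\in\C[Z]$ be the first nonzero coefficient in the Laurent expansion at $u=0$ of
\[
P\big(s+u;\ Z_0/u,\ Z_1/u^2,\dots,Z_\nu/u^{\nu+1}\big).
\]
Put $e=((-1)^jj!)_{0\le j\le\nu}$ and $\tilde u=T(s+u)-T(s)$. Then
\[
\tilde u^{\,j+1}L_j\big(s+u;\ Z_0/u,\dots,Z_j/u^{j+1}\big)=Z_j+(\ord_sa)\,e_j+O(u).
\]
Comparing leading terms in (\ref{semi}) gives
\begin{equation}\label{shift}
I_s(Z)=\mathrm{const}\cdot I_{Ts}\big(Z+(\ord_sa)\,e\big),
\end{equation}
with a nonzero constant.

Give $Z_j$ the weight $j+1$, and let $d\ge1$ be the largest weight of a monomial of $P$. Outside a finite set modulo $1$, all nonzero coefficients of $P$ are finite and nonzero at $s$. At such $s$, the polynomial $I_s$ is homogeneous of weight $d$. Choose $n$ so large that $T^{\pm n}s_0$ are such points and $\ord_{T^js_0}a=0$ for $|j|\ge n$. Write $I_\pm$ for the polynomials at $T^{\pm n}s_0$. Iterating (\ref{shift}) gives
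\[
I_-(Z)=\mathrm{const}\cdot I_+(Z+\kappa e).
\]
So $I_+(Z+\kappa e)$ is homogeneous of weight $d$. It differs from $I_+(Z)$ only in terms of lower weight, hence $I_+(Z+\kappa e)=I_+(Z)$.

Since $\kappa\ne0$, the polynomial $I_+$ is invariant under translation by every multiple of $e$. By homogeneity, the same is true of each vector $(\theta^{j+1}e_j)_j$ with $\theta\ne0$. These vectors span $\C^{\nu+1}$, by the Vandermonde determinant. So $I_+$ is constant, which contradicts $d\ge1$.
\end{proof}

\subsubsection{Application to the network}

Let $p\in(p_0,1)$ be transcendental over $\F$. Then $w\notin K$ by Lemma \ref{L:nonper}, and no coincidence of Lemma \ref{L:coin} occurs. Since (C1) and (C2) fail, the $T$-orbits of $s_t$ and $s_r$ modulo $1$ are infinite and disjoint. Since (C4) fails, either $\xi s_t$ is not on the first orbit or $\xi s_r$ is not on the second. By (\ref{div}), in the first case $\kappa\le-1$ for $s_0=s_t$. In the second case $\kappa\ge1$ for $s_0=s_r$. So Lemma \ref{L:holder} applies to (\ref{diff}), and $w$ is hypertranscendental over $K$. By (\ref{vw}), so is $v$.

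On $\Gamma$, the derivations $d/dx$ and $d/dy$ are multiples of $d/ds$ by nonzero elements of $K$, and $K$ contains the rational functions of $x$ and $y$. Hence $V$ is hypertranscendental.

In (\ref{N}), the function $z$ is algebraic and nonconstant. The factor $B/E$ is not identically zero, because $B(1,z(1))=\mu q(1-z(1))>0$. So $N$ is hypertranscendental over $\C(x)$, and hence over its algebraic extension $\C(x,\psi)$.

Now $K$ contains $x$, $\psi$, and $N$ with all its derivatives in $x$. Thus $D_0$ is hypertranscendental over the differential field that they generate. It follows that $N$ and $D_0$ are differentially independent over $\C(x,\psi)$. Since $U_0=N-\psi D_0$, so are $U_0$ and $D_0$.

Lemma \ref{L:lin} transfers this independence to the components of each $F_n(x)$ and of $F(x,1)$. In particular $U(x,1)+D(x,1)$ is hypertranscendental. Finally, by (\ref{bal}), both $(U+D)(1,y)$ and $(U+D)(y,y)$ equal a rational function plus
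\[
\frac{B\,(A+\alpha+\beta)}{\Delta}\,V(y).
\]
The rational factor is not identically zero at $x=1$ or at $x=y$, since $0<p<1$. So these two functions are hypertranscendental as well. \qed

\subsection{Proof of Proposition \ref{P2}}

Let $p\in(p_0,1)$ be such that $w\notin K$. By Lemma \ref{L:nonper} this excludes finitely many values. By Lemma \ref{L:lin},
\[
\Phi(x):=\sum_k\pi(k,n,\sigma)x^k=R_1U_0+R_2D_0+R_3 ,
\]
where the $R_i$ are rational and $(R_1,R_2)\ne(0,0)$. So $\Phi$ is meromorphic in $|x|<x^*$. For any $R<x^*$, its principal parts in $|x|\le R$ give a spectral sum with error $O(R^{-k})$. Hence the infimum is at most $\delta_p$.

Suppose it is smaller. Then $\Phi$ is meromorphic in a disc of radius greater than $x^*$, so $\Phi(x(s))\in K$. On the other hand,
\[
\Phi(x(s))=(R_2-R_1\psi)\,w+R_1N+R_3 .
\]
Since $w\notin K$, we must have $R_2=R_1\psi$, so $\psi$ is rational. Then $A(x,z(x))$ is rational. So is $B(x,z(x))$, because $\Delta=0$, and so is $z$, because $q>0$.

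Write $z(x)\sim Cx^j$ as $x\to\infty$, with $j\in\Z$ and $C\ne0$. If $j\ge1$, then $A\sim-\lambda z$. If $j\le0$, then $A\sim-\mu x/z$. In both cases $|A|\to\infty$ and $B=o(A)$. Thus $\Delta(x,z(x))\sim A^2$, whereas this rational function vanishes identically. This contradiction completes the proof. \qed

\subsection{Proof of Proposition \ref{P3}}

The inequality $\delta_p>\gamma_p'$ is Lemma \ref{L:geo}(b). Suppose the other inequality fails. Then $U_0$ and $D_0$ are analytic in a disc of radius greater than $x^*$, apart from at most a simple pole at $t$. Hence $w(s)=D_0(x(s))$ on all of $\R$. By Lemma \ref{L:poles}(a), the poles of $w$ modulo $1$ are exactly $s_t$ and $\xi s_t$. They are distinct and simple, because $t<x^*$. By the same lemma, $N=U_0+\psi D_0$ has no pole on $[x_*,x^*]$.

Lemma \ref{L:geo}(d) and (P) now show that $Ts_t$ is a pole of $w$. By (\ref{disp}), $Ts_t\equiv\xi s_t$. So $\bar s=\xi s_t$ satisfies $\eta\bar s\equiv\bar s$. Moreover $\bar s\not\equiv s_t$, and $\bar s\equiv Ts_t\not\equiv s_r$. Thus $c$ is finite and nonzero at $\bar s$, and $v=c(w+m)$ has a simple pole there.

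But $v$ is periodic and $\eta$-invariant. It is therefore invariant under an analytic map which fixes $\bar s$ and has derivative $-1$ there. Such a function cannot have a simple pole at $\bar s$. \qed

\end{document}
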